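# Large barrier updates in a kernel-based full-Newton step infeasible interior-point method, with and without centering steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Full-Newton step infeasible interior-point methods for linear optimization are analyzed with a barrier update $\theta$ of order $1/n$, but are run with much larger values. We ask how large $\theta$ may be on a given problem. Let $1/K$ be the largest update allowed by the ratio test along the path of exact centers. Under the usual assumption on the starting point, $K\le 4n$. We consider smooth kernel functions with $0<\psi''(1)<4$, including the trigonometric kernel used by Kheirfam and Haghighi, and we rescale the barrier parameter by a factor $1+O(\theta)$. A constant update of order $K^{-7/8}n^{-1/8}$ is then safe, with or without centering steps. If centering steps are omitted and the update is raised gradually from zero, the order $K^{-8/9}n^{-1/9}$ is safe. For bounded $K$ and updates below a small constant, both exponents of $n$ are sharp, the second one for runs that stay in a wide neighborhood of the path. For such updates, full-Newton centering steps can force $\Omega(n^{1/8})$ iterations on a problem that is solved without them in $O(n^{1/9}\log(n/\epsilon))$ iterations.

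**Keywords** Linear optimization · Infeasible interior-point method · Full-Newton step · Kernel functions · Centering steps

**Mathematics Subject Classification (2010)** 90C05 · 90C51

## 1 Introduction

Roos [12] introduced infeasible interior-point methods (IIPMs) for linear optimization (LO) that take only full steps. An iteration of his method has one feasibility step, which multiplies the residuals by $1-\theta$, and a few centering steps. He later showed that the centering steps can be dropped [13]. Kheirfam and Haghighi [8] proved the same for the direction defined by the kernel function

$$\phi(t)=\frac{(t-1)^2}{2}+\frac{(t-1)^2}{2t}+\frac18\tan^2\frac{\pi(1-t)}{4t+2}.$$

Their analysis takes $\theta=1/(22n)$. In their experiments, however, $\theta=0.2$ succeeds, both for their method and for its predecessor with centering steps [7]. This suggests two questions. How large may $\theta$ be on a given problem? Does the answer change when the centering steps are dropped?

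There is a natural benchmark. If every iterate were an exact center, the update would be limited only by the ratio test along the tangent of the path of centers. We write $1/K$ for this limit and measure how much of it the actual method loses.

The closest earlier results are the curvature estimates of Sonnevend, Stoer and Zhao [15] and Zhao and Stoer [16] for feasible methods; see also Monteiro and Tsuchiya [11]. They keep the iterates in a Euclidean neighborhood of the path, and for bounded $K$ they give steps of order $n^{-1/4}$. The same order appears in the heuristic analysis of Mizuno, Todd and Ye [10]. Recently, Ma, Végh and Vladu [9] analyzed Newton steps in a weighted norm to improve the dependence on the handicap of a complementarity problem. We know of no earlier bound that goes beyond $n^{-1/4}$ with one linear system per iteration, assuming only that $K$ is bounded.

Our results hold for smooth kernel functions with $0<\psi''(1)<4$. They require a rescaling of $\mu$ by a factor $1+O(\theta)$, which cannot be omitted (Remark 1).

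* Updates up to order $K^{-7/8}n^{-1/8}$ are safe, with or without centering steps (Theorem 1).
* Without centering steps, and with a gradual start, updates up to order $K^{-8/9}n^{-1/9}$ are safe (Theorem 2).
* For bounded $K$ and updates below a small constant, a constant update much larger than $n^{-1/8}$ can destroy positivity. A gradually raised update much larger than $n^{-1/9}$ can drive the iterates out of any fixed wide neighborhood. With full-Newton centering steps, $\Omega(n^{1/8})$ iterations can be necessary however such updates are chosen (Theorem 3).

Since $K\le4n$, our iteration bounds are never of larger order than those of [8, 13], and they are of smaller order whenever $K=o(n)$. The main tool is that a bound on the first derivative of the path controls all its higher derivatives (Lemma 3).

We consider the problems

$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{P}$$

$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{D}$$

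where $A\in\mathbb R^{m\times n}$ has full row rank. As in [8, 12, 13], we assume throughout that $\|x^*+s^*\|_\infty\le\zeta$ for some optimal solution $(x^*,y^*,s^*)$, and we start at $(\zeta e,0,\zeta e)$. Dividing $b$ and $c$ by $\zeta$, we take $\zeta=1$ except when stating iteration bounds. Operations on vectors are componentwise, $e$ is an all-one vector, and $\|\cdot\|$ is the Euclidean norm. For vectors, $O(\cdot)$ refers to this norm. The letter $C$ denotes constants that may change from line to line and do not depend on the problem, on $n$ or on $\theta$.

Section 2 describes the method, and Section 3 studies the path. Section 4 proves the iteration bounds. Section 5 gives the worst-case examples, and Section 6 concludes.

## 2 Infeasible full-Newton step IPM

### 2.1 The perturbed problem

Let $r_b^0$ and $r_c^0$ be the initial residuals, and let $\mathcal L$ be the null space of $A$. For $0<\nu\le1$, the pairs $z=(x,s)$ with $b-Ax=\nu r_b^0$ and $c-A^Ty-s=\nu r_c^0$ for some $y$ form the affine space

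$$\mathcal Z_\nu=(1-\nu)(x^*,s^*)+\nu(e,e)+\mathcal L\times\mathcal L^\perp .$$

This space contains a positive pair. Hence, for each positive vector, it contains exactly one positive pair whose product $xs$ equals that vector [14]. The pair with $xs=\nu e$ is the center $z(\nu)$, which is smooth in $\nu$. We define

$$K:=\max\Big\{1,\ \sup_{0<\nu\le1}\ \max_{1\le i\le 2n}\frac{\nu z_i'(\nu)}{z_i(\nu)}\Big\}.$$

The tangent step $z(\nu)-\theta\nu z'(\nu)$ is positive for every $\nu$ if $0\le\theta<1/K$. It fails to be positive for some $\nu$ if $1/K<\theta<1$.

We call a pair $p=(p_x,p_s)$ *orthogonal* if $p_x^Tp_s=0$. Differences of points of $\mathcal Z_\nu$ are orthogonal, and so are the derivatives $z^{(j)}(\nu)$ with $j\ge2$. We also put

$$B(p,q):=p_xq_s+p_sq_x .$$

### 2.2 Search directions

Throughout, the kernel function satisfies

$$\psi\in C^4(0,\infty),\qquad \psi'(1)=0,\qquad \kappa:=\tfrac12\psi''(1)\in(0,2).\tag{1}$$

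This covers the logarithmic kernel, and it covers $\phi$, since $\phi''(1)=2+\pi^2/144$. Constants may depend on $\psi$. With $v=\sqrt{xs/\mu}$, the feasibility step of [8] is $z_+=z+\Delta z$, where

$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad s\Delta x+x\Delta s=-\mu v\psi'(v).\tag{2}$$

Thus $z_+\in\mathcal Z_{(1-\theta)\nu}$. For small $\theta\ge0$, let $t(\theta)=1+O(\theta)$ be the solution near $1$ of $\psi'(t)=\theta t$. In place of $\mu=\nu$ we use

$$\mu=\nu/t(\theta)^2.\tag{3}$$

With this choice, the step from an exact center is the tangent step. For constant $\theta$, it changes only the initial value of $\mu$ in the algorithm of [8]. For the logarithmic kernel, it amounts to updating $\mu$ before the step, as in [4].

Let $r:=xs/\nu-e$ and $r_+:=x_+s_+/((1-\theta)\nu)-e$. Define

$$F_\theta(r):=\theta+r-\frac{\sqrt{1+r}\;\psi'\big(t(\theta)\sqrt{1+r}\big)}{t(\theta)}=\lambda(\theta)r+\alpha(\theta)r^2+O(r^3).$$

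The last equation of (2) can be written in either of the forms

$$B(z,\Delta z)=\nu\big(F_\theta(r)-r-\theta e\big),\qquad (1-\theta)r_+=F_\theta(r)+\frac{\Delta x\Delta s}{\nu}.\tag{4}$$

The functions $\lambda$ and $\alpha$ are Lipschitz near $0$, and $\lambda(0)=1-\kappa$. We can therefore fix $\bar\theta\in(0,\frac14]$ and $\bar\lambda<1$ such that

$$|\lambda(\theta)|\le\bar\lambda(1-\theta)^3\qquad(0\le\theta\le\bar\theta).\tag{5}$$

A *centering step* is the full Newton step for $xs=\nu e$ in $\mathcal Z_\nu$. It satisfies (4) with $\theta=0$ and with $F_\theta$ replaced by $0$.

**Remark 1** The rescaling (3) is needed. Let $\mathcal L$ be spanned by $(\sqrt{n-1},1,\dots,1)$, and let $b=Ae$ and $c=0$. Then $z(\nu)=(e,\nu e)$ and $K=1$. With $\mu=\nu$, the first step gives $s_1=1-\theta(1+\sqrt{n-1})/2$, so positivity requires $\theta=O(n^{-1/2})$.

### 2.3 The algorithm

We use two schedules for the updates: the *constant schedule* $\theta_k=\theta$, and the *ramp* $\theta_k=\theta\min\{1,k\theta\}$.

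> **Input:** an accuracy $\epsilon>0$ and updates $\theta_0,\theta_1,\ldots\in[0,\bar\theta]$.
>
> Set $(x,y,s):=(e,0,e)$, $\nu:=1$, $k:=0$.
>
> **While** $\max\{x^Ts,\|b-Ax\|,\|c-A^Ty-s\|\}>\epsilon$:
> 1. Set $\mu:=\nu/t(\theta_k)^2$ and take the full step (2) with $\theta=\theta_k$.
> 2. Set $\nu:=(1-\theta_k)\nu$ and $k:=k+1$.

**Fig. 1** The algorithm without centering steps

The *centered version* with threshold $\tau>0$ follows [7, 12]. After step 2, it takes centering steps until

$$\delta(x,s;\nu):=\tfrac12\big\|\sqrt{xs/\nu}-\sqrt{\nu e/(xs)}\big\|\le\tau .$$

## 3 Technical results

**Lemma 1** *Let $\Gamma\ge1$, and let $z>0$ satisfy $e/\Gamma\le xs/\nu\le\Gamma e$.*

(i) *If $p$ is orthogonal, then $\|p/z\|\le\Gamma\|B(z,p)\|/\nu$.*

(ii) *Let $\tilde z>0$ satisfy the same bounds, let $\tilde z-z$ be orthogonal, and put $\omega=\|\tilde x\tilde s-xs\|/\nu$. Then $\|\tilde z/z-e\|\le C_\Gamma(\omega+\omega^2)$.*

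*Proof* Part (i) follows from the standard identity

$$\|B(z,p)/\sqrt{xs}\|^2=\|\sqrt{xs}\,p_x/x\|^2+\|\sqrt{xs}\,p_s/s\|^2 .$$

For (ii), write $\tilde x/x=g\exp(\xi)$ and $\tilde s/s=g\exp(-\xi)$ with $g>0$. Then $e/\Gamma\le g\le\Gamma e$ and $\|g-e\|\le C\omega$. With $u_i=\cosh\xi_i-1$, orthogonality reads

$$2\sum_i x_is_ig_iu_i=\sum_i x_is_i(g_i-1)^2 .$$

Hence $\sum_i u_i\le C\omega^2$. The claim follows because $|\exp(\pm\xi_i)-1|\le2u_i+\sqrt{2u_i}$. □

**Lemma 2** *One has $K\le4n$. Moreover, $u:=\nu z'(\nu)/z(\nu)$ satisfies $\|u\|_\infty\le K$ and $\|u\|^2\le4nK$.*

*Proof* Let $\bar z=(1-\nu)(x^*,s^*)+\nu(e,e)$. Since $z(\nu)-\bar z$ is orthogonal, we obtain, as in [12],

$$\nu\, e^T(x+s)\le\bar s^Tx+\bar x^Ts=n\nu+\bar x^T\bar s\le2n\nu .$$

Let $k=\max\{1,\max_iu_i\}$. From $u_x+u_s=e$ we get $1-k\le u_i\le k$. The pair $z'-(e-x^*,e-s^*)$ is orthogonal, and the entries of $e-x^*$ and $e-s^*$ lie in $[0,1]$. Therefore

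$$u_x^Tu_s=\nu x'^Ts'=(e-x^*)^T(su_s)+(e-s^*)^T(xu_x)-\nu(e-x^*)^T(e-s^*)\ge-2n(k-1)-n .$$

Thus $\|u\|^2=n-2u_x^Tu_s\le4nk$, which also gives $k\le4n$. □

From now on $\Lambda:=4n/K\ge1$. We use the Landau–Kolmogorov inequality on $[0,1]$ [1, Chap. 2]:

$$\sup|f^{(j)}|\le C_l\,(\sup|f|)^{1-j/l}\big(\sup|f|+\sup|f^{(l)}|\big)^{j/l},\qquad 0\le j\le l.\tag{6}$$

We apply it to products of derivatives, in the manner of the Moser estimates for partial differential equations.

**Lemma 3** *For all integers $j,p\ge1$ and all $\nu\in(0,1]$,*

$$\big\|\nu^jz^{(j)}(\nu)/z(\nu)\big\|_{2p}\le C_{j,p}\,K^j\Lambda^{1/(2p)} .$$

*Proof* Fix $\nu$, and put $Z(t)=(X(t),S(t))=z\big(\nu(1-\frac t{2K})\big)/z(\nu)$ for $0\le t\le1$. Lemma 2 gives $|Z_i'|\le Z_i$, and then

$$\tfrac13\le Z_i\le3,\qquad|Z_i'|\le3,\qquad\|Z'\|\le3\sqrt\Lambda.\tag{7}$$

Let $m_l\in\mathbb R^{2n}$ have the entries $m_{l,i}=\max_{1\le j\le l}\sup|Z_i^{(j)}|$, let $m_0=0$, and let $P_l=\sup\|Z^{(l)}\|$.

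For $l\ge2$ and $1\le j\le l$, inequality (6) applied to $Z_i'$ gives $|Z_i^{(j)}|\le Cm_{l,i}^{(j-1)/(l-1)}$. Consequently,

$$|X_i^{(j)}S_i^{(l+1-j)}|\le C(m_{l,i}+m_{l,n+i}),\qquad1\le j\le l .$$

By (7), this also holds for $l=1$. The product $XS$ is affine in $t$, so

$$B(Z,Z^{(l+1)})=-\sum_{j=1}^l\binom{l+1}jX^{(j)}S^{(l+1-j)} .$$

Since $Z^{(l+1)}$ is orthogonal, Lemma 1(i) yields $P_{l+1}\le C\|m_l\|$.

Next, apply $\sup f^2\le\int f^2+2\int|ff'|$ to $f=Z_i^{(l)}$ and sum over $i$. This gives

$$\|m_l\|^2\le\|m_{l-1}\|^2+P_l^2+2P_lP_{l+1}\le\|m_{l-1}\|^2+P_l^2+CP_l\|m_l\| .$$

Hence $\|m_l\|\le C(\|m_{l-1}\|+P_l)$. Starting from $P_1\le3\sqrt\Lambda$, induction gives $\|m_l\|\le C_l\sqrt\Lambda$ for every $l$.

Finally, apply (6) with $l=jp$ to $f=Z_i-1$, for which $\sup|f|\le\min\{2,m_{1,i}\}$. We get $|Z_i^{(j)}(0)|^{2p}\le Cm_{jp,i}^2$. Summing over $i$ proves the lemma. □

## 4 Analysis of the algorithm

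We construct a sequence that nearly satisfies (4) and show that the iterates stay close to it. This is the classical approach to error expansions for discretized differential equations [5, Sect. II.8]. Here the constants must not depend on the dimension.

In this section all steps are numbered consecutively. Step $k$ is either a feasibility step with $0\le\theta_k\le\theta\le\bar\theta$, or a centering step. We write $F_k,\lambda_k,\alpha_k$ for its data, so that $\theta_k=\lambda_k=\alpha_k=0$ for a centering step. In both cases $\nu_{k+1}=(1-\theta_k)\nu_k$.

For any sequence of pairs $\hat z^k$, put $\hat r^k=\hat x^k\hat s^k/\nu_k-e$ and $\Delta\hat z^k=\hat z^{k+1}-\hat z^k$. Its *defect* is

$$D_k(\hat z):=(1-\theta_k)\hat r^{k+1}-F_k(\hat r^k)-\Delta\hat x^k\Delta\hat s^k/\nu_k .$$

By (4), the iterates $z^k$ have defect zero.

### 4.1 Stability of the iteration

**Lemma 4** *There is $\eta_0>0$ with the following property. Let $\omega\le\eta_0$, and let the positive pairs $\hat z^k$ satisfy*

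$$\|\hat r^k\|_\infty\le\eta_0,\qquad\|\Delta\hat z^k/\hat z^k\|_\infty\le\eta_0,\qquad\|D_k(\hat z)\|\le\omega,\qquad\|z^0/\hat z^0-e\|\le\omega .$$

*Suppose that $z^k-\hat z^k$ is orthogonal whenever $z^k$ is defined. Then, for all $k$,*

$$z^k>0,\qquad\|r^k\|_\infty\le\tfrac12,\qquad\|z^k/\hat z^k-e\|\le C\omega .$$

*The same holds if all vectors are restricted to a subset of the indices $1,\dots,n$.*

*Proof* We use only (4) and orthogonality, which justifies the last sentence. Put $p^k=z^k-\hat z^k$, $E_k=\|p^k/\hat z^k\|$ and $\rho^k=r^k-\hat r^k$. Let $\eta_0\le\frac1{10}$, and suppose that $E_k\le\frac1{10}$. Then $z^k>0$ and $\|r^k\|_\infty\le\frac12$. Since $\nu_k\rho^k=B(\frac12(z^k+\hat z^k),p^k)$, Lemma 1(i) gives

$$E_k/C\le\|\rho^k\|\le CE_k .$$

Subtracting the first form of (4) for the two sequences, we obtain

$$B(z^k,p^{k+1})=B(z^k-\Delta\hat z^k,p^k)+\nu_k\big(F_k(r^k)-F_k(\hat r^k)-\rho^k-D_k(\hat z)\big).$$

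Hence $E_{k+1}\le C(E_k+\omega)$, again by Lemma 1(i). Subtracting the second form gives

$$(1-\theta_k)\rho^{k+1}=\lambda_k\rho^k-D_k(\hat z)+R_k,\tag{8}$$

where

$$\|R_k\|\le C\big(\|\hat r^k\|_\infty+\|\Delta\hat z^k/\hat z^k\|_\infty+E_k+E_{k+1}\big)(E_k+E_{k+1}).$$

Choose a constant $C_1\ge3/(1-\bar\lambda)$ with $\|\rho^0\|\le C_1\omega$. If $E_k\le\frac1{10}$ and $\|\rho^k\|\le C_1\omega$, then $E_{k+1}\le C(C_1+1)\omega$ and, by (5),

$$\|\rho^{k+1}\|\le\big(\bar\lambda C_1+2+C(C_1+2)^2\eta_0\big)\omega .$$

For small $\eta_0$, these bounds are at most $\frac1{10}$ and $C_1\omega$, respectively. The lemma follows by induction. □

### 4.2 A comparison sequence

Put $h:=\theta K$, and assume that $h^9\Lambda$ is smaller than a sufficiently small constant. Then $h$ and $h\Lambda^{1/10}$ are small as well. For $j\ge1$, we write $f=\mathcal O_j$ if

$$\|f\|_{2p}\le C_p\,h^j\Lambda^{1/(2p)}\quad\text{for every integer }p\ge1 .$$

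By Hölder's inequality, $\mathcal O_j\mathcal O_l=\mathcal O_{j+l}$. Also $\theta\mathcal O_j=\mathcal O_{j+1}$, and

$$\|\mathcal O_j\|\le Ch^j\sqrt\Lambda,\qquad\|\mathcal O_j\|_\infty\le Ch^j\Lambda^{1/10}.\tag{9}$$

At step $k$, let

$$Y_j=\theta^j\nu_k^jz^{(j)}(\nu_k)/z(\nu_k),\qquad B_{jl}=B(Y_j,Y_l).$$

By Lemma 3, $Y_j=\mathcal O_j$ for $j\ge1$. By (7) and Lemma 3, $Y_j$ changes by $\mathcal O_{j+1}$ from one step to the next. Differentiating $x(\nu)s(\nu)=\nu e$ gives

$$B_{01}=\theta e,\qquad B_{02}=-B_{11},\qquad B_{03}=-3B_{12},\qquad B_{04}=-4B_{13}-3B_{22}.\tag{10}$$

Let $\sigma_k=\theta_k/\theta$. Starting from $a_0=b_0=0$, define scalars by

$$\begin{aligned}(1-\theta_k)^2a_{k+1}&=\lambda_ka_k-\tfrac12\sigma_k^2,\\(1-\theta_k)^3b_{k+1}&=\lambda_kb_k+(\lambda_k-\tfrac13)\sigma_ka_k-\tfrac13\sigma_k^3 .\end{aligned}\tag{11}$$

They are bounded, by (5). The comparison sequence is

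$$\hat z^k:=z(\nu_k)\,(Y_0+a_kY_2+b_kY_3)\in\mathcal Z_{\nu_k}.\tag{12}$$

This construction may start at any $\nu_0\in(0,1]$.

**Lemma 5** *The pairs (12) are positive, with $\hat r^k=\mathcal O_2$ and $\|\Delta\hat z^k/\hat z^k\|_\infty\le Ch$. For some bounded scalars $\gamma_k'$,*

$$D_k(\hat z)=\gamma_kB_{22}-\alpha_ka_k^2B_{11}^2+\gamma_k'B_{04}+\mathcal O_5,\qquad\gamma_k:=\tfrac34\sigma_kb_k-\tfrac12(1-\lambda_k)a_k^2.\tag{13}$$

*In particular, $D_k(\hat z)=\mathcal O_4$.*

*Proof* We drop the index $k$ and denote the right-hand sides of (11) by $a'$ and $b'$. Taylor's formula with integral remainder, (7) and Lemma 3 give

$$\hat z^{k+1}/z(\nu_k)=Y_0-\sigma Y_1+f_2Y_2+f_3Y_3+f_4Y_4+\mathcal O_5,$$

where

$$f_2=\tfrac12\sigma^2+a'=\lambda a,\qquad f_3=b'-\sigma a'-\tfrac16\sigma^3=\lambda b-\tfrac13\sigma a,\qquad f_4=\tfrac1{24}\sigma^4+\tfrac12\sigma^2a'-\sigma b' .$$

Positivity and the bound on $\Delta\hat z^k$ follow from (9) and $\|Y_1\|_\infty\le h$. Up to terms $\mathcal O_5$, we have

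$$\begin{aligned}\hat r^k&=aB_{02}+bB_{03}+\tfrac12a^2B_{22},\\
F_k(\hat r^k)&=\lambda\hat r^k+\alpha a^2B_{11}^2,\\
(1-\theta_k)\hat r^{k+1}&=f_2B_{02}+f_3B_{03}+f_4B_{04}+\tfrac12\sigma^2B_{11}-\sigma f_2B_{12}-\sigma f_3B_{13}+\tfrac12f_2^2B_{22},\\
\Delta\hat x\Delta\hat s/\nu_k&=\tfrac12\sigma^2B_{11}-\sigma(f_2-a)B_{12}-\sigma(f_3-b)B_{13}+\tfrac12(f_2-a)^2B_{22}.\end{aligned}$$

In the defect, the second-order terms cancel because $f_2=\lambda a$. The third-order terms add up to $-\frac13\sigma a(B_{03}+3B_{12})=0$. The fourth-order terms are

$$f_4B_{04}-\sigma bB_{13}-\tfrac12(1-\lambda)a^2B_{22}-\alpha a^2B_{11}^2 .$$

Eliminating $B_{13}$ by (10) gives (13), with $\gamma'=f_4+\frac14\sigma b$. □

### 4.3 A corrected sequence for the ramp

Now let $\sigma_k=\min\{1,k\theta\}$, with no centering steps. The defect then varies slowly, and this allows us to remove its leading term.

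We have $\lambda_k=1-\kappa+O(\theta)$, $\alpha_k=\alpha(0)+O(\theta)$ and $|\sigma_{k+1}-\sigma_k|\le\theta$. It follows that

$$a_k=-\frac{\sigma_k^2}{2\kappa}+O(\theta),\qquad b_k=\Big(\frac1{6\kappa}-\frac1{3\kappa^2}\Big)\sigma_k^3+O(\theta).$$

Indeed, the leading terms satisfy (11) up to $O(\theta)$, and both recursions contract by (5). Thus $\gamma_k=-\sigma_k^4/(4\kappa^2)+O(\theta)$, and $\gamma_k'$ equals a constant times $\sigma_k^4$, up to $O(\theta)$. For a suitable real constant $C'$, we obtain $D_k(\hat z)=-\kappa w^k+\mathcal O_5$, where

$$w^k:=\sigma_k^4\Big(\frac{B_{22}+\alpha(0)B_{11}^2}{4\kappa^3}+C'B_{04}\Big).\tag{14}$$

Here $w^0=0$, $w^k=\mathcal O_4$ and $w^{k+1}-w^k=\mathcal O_5$. Therefore

$$(1-\theta_k)w^{k+1}=\lambda_kw^k-D_k(\hat z)+\mathcal O_5.\tag{15}$$

By (9), the vector $\hat r^k+w^k$ has small maximum norm. Let $\tilde z^k$ be the positive pair in $\mathcal Z_{\nu_k}$ with $\tilde r^k=\hat r^k+w^k$. Put

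$$\omega_0:=h^4\sqrt\Lambda,\qquad\omega:=h(\omega_0+\omega_0^2)=h^5\sqrt\Lambda+h^9\Lambda .$$

The number $\omega$ is small, although $\omega_0$ may be large.

**Lemma 6** *One has $\|\Delta\tilde z^k/\tilde z^k\|_\infty\le C(h+\omega)$ and $\|D_k(\tilde z)\|\le C\omega$.*

*Proof* Let $g=\Delta\hat z^k/\hat z^k$, so that $\|g\|_\infty\le Ch$. Both $h\|w^k\|$ and $\|\mathcal O_5\|$ are $O(\omega)$. By Lemma 1(ii), $\|\hat z^k/\tilde z^k-e\|\le C(\omega_0+\omega_0^2)$. Hence the pair $z^\circ:=\tilde z^k+\Delta\hat z^k\in\mathcal Z_{\nu_{k+1}}$ satisfies

$$z^\circ/\tilde z^k=e+g\,\hat z^k/\tilde z^k=e+g+O(\omega).$$

In particular $z^\circ>0$, and

$$\frac{x^\circ s^\circ}{\nu_k}=\Big(\frac{\hat x^k\hat s^k}{\nu_k}+w^k\Big)(e+g_x)(e+g_s)+O(\omega)=\frac{\hat x^{k+1}\hat s^{k+1}}{\nu_k}+w^k+O(\omega)=\frac{\tilde x^{k+1}\tilde s^{k+1}}{\nu_k}+O(\omega).$$

A second use of Lemma 1(ii) gives $\tilde z^{k+1}/z^\circ=e+O(\omega)$. Thus $\Delta\tilde z^k/\tilde z^k=g+O(\omega)$. This proves the first claim, and it shows that

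$$\Delta\tilde x^k\Delta\tilde s^k/\nu_k=\Delta\hat x^k\Delta\hat s^k/\nu_k+O(\omega).$$

Moreover, $F_k(\tilde r^k)=F_k(\hat r^k)+\lambda_kw^k+\mathcal O_6$. Therefore

$$D_k(\tilde z)=D_k(\hat z)+(1-\theta_k)w^{k+1}-\lambda_kw^k+O(\omega),$$

which is $O(\omega)$ by (15). □

### 4.4 Complexity analysis

In the original scaling, let

$$L:=\max\Big\{1,\ \log\frac{\max\{2n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}{\epsilon}\Big\}.$$

If $\|r^k\|_\infty\le\frac12$, the stopping test holds as soon as $\sum_{j<k}\theta_j\ge L$.

**Theorem 1** *Let $\psi$ satisfy (1), let $\|x^*+s^*\|_\infty\le\zeta$, and let $\mu$ be chosen by (3). There is $\eta>0$, depending only on $\psi$, with the following property. If*

$$0\le\theta_k\le\theta\le\eta K^{-7/8}n^{-1/8}\quad\text{for all }k,$$

*then all iterates are positive and satisfy $\|r^k\|_\infty\le\frac12$. This remains true if centering steps are inserted anywhere. The constant schedule finds an $\epsilon$-solution within $\lceil L/\theta\rceil$ feasibility steps.*

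*Proof* We have $h^8\Lambda\le4\eta^8$. By Lemma 5 and (9), the sequence (12) has defect $O(h^4\sqrt\Lambda)=O(\eta^4)$. For small $\eta$ it satisfies all the hypotheses of Lemma 4, since $\hat z^0=z^0$ and $z^k,\hat z^k\in\mathcal Z_{\nu_k}$. □

**Theorem 2** *Under the same assumptions, there is $\eta>0$, depending only on $\psi$, with the following property. If the algorithm in Fig. 1 uses the ramp with*

$$0<\theta\le\eta K^{-8/9}n^{-1/9},$$

*then all iterates are positive and satisfy $\|r^k\|_\infty\le\frac12$. An $\epsilon$-solution is found within $\lceil1/\theta\rceil+\lceil L/\theta\rceil$ iterations.*

*Proof* We have $h^9\Lambda\le4\eta^9$. For small $\eta$, Lemma 6 shows that Lemma 4 applies to the sequence $\tilde z^k$, which starts at $z^0$. □

The value of $K$ need not be known. Start with $\theta=\bar\theta$, and restart with $\theta/2$ whenever positivity or $\|r^k\|_\infty\le\frac12$ fails. Each attempt takes $O(L/\theta)$ iterations. By Theorem 2, the total number of iterations is

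$$O\big(K^{8/9}n^{1/9}L\big),$$

and each iteration solves one linear system.

## 5 Worst-case examples

We construct three blocks whose free variables agree along the path, whereas the iterates would separate them by an amount of order $\theta^4$. A few extra constraints magnify this separation. The blocks are given weight by repeating constraints, a device familiar from [2, 3].

### 5.1 The problems

We describe the primal part of $\mathcal Z_\nu$ by three free variables $\xi_2,\xi_3,\xi_4$. For $\beta\in\{2,3,4\}$, block $\beta$ has $\beta^2$ coordinates of type 1 and $(\beta-1)^2$ coordinates of type 2:

$$x_{\beta1}=\beta\nu-(\beta-1)\Big(\xi_\beta-\frac{1-\nu}4\Big),\qquad x_{\beta2}=\beta\xi_\beta-(\beta-1)\nu .$$

These 43 coordinates form the *core*. We take $N=\lfloor(n-8)/43\rfloor$ copies of the core, all with the same variables $\xi_\beta$. For parameters $M>0$ and $\nu_*\in(0,1)$, we add eight *test coordinates*

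$$x_{\rm I}=1\pm M(\xi_\beta-\xi_3),\qquad x_{\rm II}=\frac{1+\nu-\nu_*\pm M(\xi_\beta-\xi_3)}{2-\nu_*},\qquad\beta\in\{2,4\}.$$

Any remaining coordinates equal $1$. Let $H$ be the $n\times3$ matrix of coefficients of $\xi$, and let $A$ have orthonormal rows and null space $\mathcal L=\operatorname{range}H$.

For $0\le\nu\le1$, let $x(\nu)$ be the point with

$$\xi_2=\xi_3=\xi_4=q(\nu):=\frac{1-\nu}8+\sqrt{\frac{(1-\nu)^2}{64}+\nu^2}.$$

Let $s(\nu)=\nu e/x(\nu)$, extended continuously to $\nu=0$. From $q(q-\frac{1-\nu}4)=\nu^2$ and $q\ge\nu$, we get

$$x_{\beta2}\ge q>0,\qquad x_{\beta1}=\frac{\nu x_{\beta2}}q,\qquad s_{\beta1}=\frac q{x_{\beta2}},\qquad s_{\beta2}=\frac\nu{x_{\beta2}},\qquad\beta s_{\beta1}-(\beta-1)s_{\beta2}=1 .$$

The test coordinates cancel in pairs in $H^Ts(\nu)$, so this vector does not depend on $\nu$. Also $x(1)=s(1)=e$.

Put $b=Ax(0)$ and $c=s(0)$. Then $(x(0),s(0))$ is optimal, $\|x(0)+s(0)\|_\infty\le1$, and $(x(\nu),s(\nu))$ is the path of centers. Each of its coordinates is a smooth positive function on $[0,1]$, or $\nu$ times such a function. These functions do not depend on $N$ or $M$. Once $\nu_*$ is fixed below, we therefore have $K\le K_0$ for an absolute constant $K_0$.

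By uniqueness of the step, the iterates agree on all coordinates of the same block and type. Their dual constraints read

$$N\beta(\beta-1)\big(\beta s_{\beta1}-(\beta-1)s_{\beta2}-1\big)=\Phi_\beta,\qquad\sum_\beta\Phi_\beta=0,\qquad|\Phi_\beta|\le8Ms_{\max}.\tag{16}$$

Here $\Phi_\beta$ is the contribution of the test coordinates, and $s_{\max}$ is the largest entry of $s$ on them.

### 5.2 Separation of the blocks

For a core vector $f$ with entries $f_{\beta1},f_{\beta2}$, consider the system $B(z(\nu),p)=\nu f$, where in block $\beta$

$$p_x=\big(-(\beta-1)T_\beta,\ \beta T_\beta\big),\qquad p_s=\big((\beta-1)U_\beta,\ \beta U_\beta\big).\tag{17}$$

It has a unique solution, with

$$T_\beta=\nu\,\frac{x_{\beta1}f_{\beta2}/\beta-x_{\beta2}f_{\beta1}/(\beta-1)}{x_{\beta1}s_{\beta2}+x_{\beta2}s_{\beta1}} .$$

We define the linear map $\ell_\nu(f):=(T_2-T_3,\ T_4-T_3)$.

**Lemma 7** *There is $\bar\nu\in(0,1)$ such that, on the core and for $\bar\nu\le\nu\le1$, one has $x's'\ge e/C$ and*

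$$\|\ell_\nu(\gamma B_{22}+\alpha B_{11}^2+\gamma'B_{04})\|\ge|\gamma|\theta^4/C\quad\text{for all real }\gamma,\alpha,\gamma' .$$

*Proof* The derivative $z^{(4)}$ has the form (17) with $T_2=T_3=T_4$. Hence $\ell_\nu(B_{04})=0$.

At $\nu=1$ we have $q'=\frac78$ and $q''=\frac1{64}$. In block $\beta$, this gives

$$s'=e-x'=\tfrac18(\beta-1,\beta),\qquad x''=\tfrac1{64}(1-\beta,\beta),\qquad s''=\tfrac{2\beta-17}{64}(\beta-1,\beta).$$

For $f=x''s''$, the vector $8192\,(T_2,T_3,T_4)$ equals $(-39,-55,-63)$. For $f=(x's')^2$, it equals $(23,3,-11)$. The corresponding values of $8192\,\ell_1(f)$ are $(16,-8)$ and $(20,-14)$, which are linearly independent. Since $B_{22}=2\theta^4\nu^3x''s''$ and $B_{11}^2=4\theta^4\nu^2(x's')^2$, the lemma follows by continuity. □

We fix $\nu_*=(1+\bar\nu)/2$. The core alone is a problem of size 43 with the same path. Hence Sections 4.2 and 4.3 apply to it for small $\theta$, with $\mathcal O_j=O(\theta^j)$. Below, $\hat z^k$, $w^k$ and $\rho^k=r^k-\hat r^k$ are taken on one copy of the core.

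**Lemma 8** *Let $\theta$ be sufficiently small and $M\ge\theta^{-4}$. Let $z^0,\dots,z^l$ be consecutive positive iterates with $\theta_k\le\theta$ and $\nu_l\ge\bar\nu$. Suppose that $\|z^0/z(\nu_0)-e\|\le\theta^4$ on the core. Then, with constants independent of $M$ and $N$,*

$$(1-\theta_k)\rho^{k+1}=\lambda_k\rho^k-D_k(\hat z)+O(\theta^5)\qquad(k<l),\tag{18}$$

$$\|\ell_{\nu_k}(\rho^k)\|\le C\Big(\theta^5+\frac1M+\frac{Ms^k_{\max}}N\Big)\qquad(k\le l).\tag{19}$$

*Proof* Positivity of the coordinates $x_{\rm I}$ gives $|\xi^k_\beta-\xi^k_3|<1/M\le\theta^4$. The pair $\hat z^k$ has three equal free variables, and it satisfies $\beta\hat s_{\beta1}-(\beta-1)\hat s_{\beta2}=1$.

Add $\xi^k_\beta-\xi^k_3$ to the variable $\xi_\beta$ of $\hat z^k$. The resulting sequence differs from $\hat z^k$ by $O(\theta^4)$, so its defect is $O(\theta^4)$. Its difference from $z^k$ is orthogonal on the core, because the three free variables differ by the same amount and $\sum_\beta\Phi_\beta=0$. Lemma 4 therefore gives $z^k-\hat z^k=O(\theta^4)$ on the core. Equation (8), whose derivation does not use orthogonality, now yields (18).

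For $p=z^k-\hat z^k$, we have $B(z(\nu_k),p)=\nu_k\rho^k+O(\theta^5)$. The part $p_x$ has the form (17) with $|T_\beta-T_3|<1/M$. By (16), $p_s$ is within $O(Ms^k_{\max}/N)$ of a vector of the form (17). This proves (19). □

### 5.3 Lower bounds

**Theorem 3** *Let $\psi$ satisfy (1), and let $\tau>0$ and $\Gamma\ge2$. There are $C_*,\theta_*>0$, depending only on $\psi,\tau,\Gamma$, such that the following statements hold for all sufficiently large $n$. Each problem below has $n$ variables, $\|x^*+s^*\|_\infty\le\zeta=1$ and $K\le K_0$.*

(a) *There is a problem on which the algorithm in Fig. 1, with any constant $\theta\in[C_*n^{-1/8},\theta_*]$, loses positivity in its second step.*

(b) *There is a problem on which every run of the centered version with threshold $\tau$, updates in $[0,\theta_*]$ and positive iterates takes $\Omega(n^{1/8})$ feasibility steps, for any $\epsilon\le1$.*

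(c) *For every $\theta\in[C_*n^{-1/9},\theta_*]$, there is a problem on which the algorithm in Fig. 1 with the ramp produces an iterate that violates $z^k>0$ or $e/\Gamma\le x^ks^k/\nu_k\le\Gamma e$. This happens while $\nu_k\ge\bar\nu$.*

*Proof* We take $\theta_*$ small, with $\theta_*\le\min\{\bar\theta,1/(2K_0)\}$ and $\nu_*(1-\theta_*)^2\ge\bar\nu$. The constant $C_*$ is chosen last.

*Parts (a) and (b).* Consider a feasibility step with $\theta\in[C_*n^{-1/8},\theta_*]$ from a positive iterate with $\delta\le\tau$ and $\nu\ge\nu_*$. Renumber the steps so that it leads from $z^0$ to $z^1$. Since $\delta\le\tau$, we have $\|r^0\|\le C$ and $e+r^0\ge e/C$. Lemma 1(ii) gives $\|z^0/z(\nu_0)-e\|\le C$.

Let $z^\circ=z(\nu_0)-\theta\nu_0z'(\nu_0)\in\mathcal Z_{\nu_1}$. Both $B(z^0,z^1)$ and $B(z^0,z^\circ)$ equal $\nu_0(2-\theta)e+O(1)$. Hence $\|z^1-z^\circ\|\le C$, by Lemma 1(i). These constants do not depend on $M$ or $N$. As the core is repeated $N$ times, both $z^0-z(\nu_0)$ and $z^1-z^\circ$ are $O(N^{-1/2})$ on the core.

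We can therefore take $M=\eta_1\sqrt N$, with a constant $\eta_1>0$ so small that $M|\xi^1_\beta-\xi^1_3|\le\frac14$. On the test coordinates we then have $\frac14\le x_i^1\le C$ and $s_i^1\le C$. For large $C_*$, the conditions on $M$ and $z^0$ in Lemma 8 hold.

In case (a), $z^0=z(1)$ and $z^1=z^\circ$, whose entries lie between positive constants. We have $\rho^0=0$ and $a_0=\gamma_0=0$. By (13) and (18), $\rho^1$ is a bounded multiple of $B_{04}$, up to $O(\theta^5)$. Also $a_1=-\frac12+O(\theta)$ and $b_1=-\frac13+O(\theta)$, so

$$\gamma_1=-\tfrac14-\tfrac\kappa8+O(\theta).$$

In case (b), we have $x^\circ s^\circ=\nu_1e+\theta^2\nu_0^2x's'$. Lemma 7 gives $\|r^1\|\ge\theta^2\sqrt N/C-C$. For large $n$ this forces $\delta>\tau$, so the next step is a centering step. Thus $\sigma_1=\lambda_1=\alpha_1=0$ and

$$\gamma_1=-\tfrac18+O(\theta).$$

In either case, suppose that $z^1$ and $z^2$ are positive. By (4), $s_i^1x_i^2+x_i^1s_i^2\le C$ on the test coordinates, so $s^2_{\max}\le C$. The vectors $B_{22}$, $B_{11}^2$ and $B_{04}$ change by $O(\theta^5)$ per step. Hence (13), (18) and Lemma 7 give $\|\ell_{\nu_2}(\rho^2)\|\ge\theta^4/C$, provided that $\theta_*$ is small. Now (19) implies

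$$\theta^4\le C(\theta^5+N^{-1/2}).$$

This is impossible for small $\theta_*$ and large $C_*$, which proves (a).

For (b), we have shown that every feasibility step taken while $\nu\ge\nu_*$ has an update below $C_*n^{-1/8}$. During this time the stopping test fails, since $x^Ts\ge n/C>1$. Hence there are at least $(1-\nu_*)n^{1/8}/C_*$ such steps.

*Part (c).* Take $M=C_2\theta^{-4}$, where $C_2\ge1$ is a large constant. Let $k$ satisfy $\nu_k\ge\nu_*>\nu_{k+1}$. Since $1-\nu_*<\sum_{j\le k}\theta_j\le\theta^2k^2$, we have $\sigma_{k-1}\ge1/C$. Suppose that $z^0,\dots,z^{k+2}$ satisfy both conditions in (c).

Subtracting (15) from (18) and using (5), we find $\rho^k=w^k+O(\theta^5)$. By (14) and Lemma 7, $\|\ell_{\nu_k}(\rho^k)\|\ge\theta^4/C$. For large $C_2$ and small $\theta_*$, inequality (19) then gives

$$s^k_{\max}\ge N\theta^8/C.\tag{20}$$

On the other hand, the positive ratios $x_i^{j+1}/x_i^j$ and $s_i^{j+1}/s_i^j$ have sum at most $C$, by (4), and product at least $1/(2\Gamma^2)$. So both lie in $[1/C,C]$. Test coordinates with the same $\beta$ and the same sign satisfy

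$$(2-\nu_*)x_{\rm II}-x_{\rm I}=\nu-\nu_* .$$

Hence $x_{\rm II}^{k-1}\ge(\nu_{k-1}-\nu_k)/2\ge\theta/C$ and $x_{\rm I}^{k+2}\ge\nu_{k+1}-\nu_{k+2}\ge\theta/C$. By the bound on the ratios, all test coordinates of $x^k$ are at least $\theta/C$. Thus $s^k_{\max}\le C/\theta$. Together with (20), this gives $N\theta^9\le C$, which is false for large $C_*$. □

On the problem of part (b), the initial residuals have norm at most $\sqrt n$. By Theorem 2, the algorithm without centering steps solves it in $O(n^{1/9}\log(n/\epsilon))$ iterations. For fixed $\epsilon\le1$, dropping the centering steps therefore saves a power of $n$ on this problem.

## 6 Concluding remarks

We compared the update that a full-step IIPM can use on a given problem with the update $1/K$ allowed along the exact path. With the rescaling (3), the loss is at most of order $(n/K)^{1/8}$ for a constant update. It is at most of order $(n/K)^{1/9}$ for the ramp without centering steps. The improvement arises because the error of the method without centering varies slowly, whereas a centering step changes it abruptly. The exponents are the same for all kernel functions satisfying (1).

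Our lower bounds concern bounded $K$, updates below a small constant, and undamped centering steps. We do not know whether the dependence on $K$ is sharp, or whether another schedule can improve on the exponent $1/9$. It would also be interesting to extend Lemma 3 to complementarity problems, for which methods without centering steps are known [6].
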